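# How Many Photon Counters Does It Take to Find Gaussian Structure?

Claude

*Autonomous unpublished manuscript*

## Abstract

In agnostic tomography of pure bosonic Gaussian states, a learner receives copies of an arbitrary $n$-mode state and must find a Gaussian state of nearly optimal fidelity. Arulandu, Chen, Chen, Li and Ma solved this problem using non-Gaussian measurements on all $n$ modes. We study how far this resource can be reduced. In each round, we allow arbitrary adaptive Gaussian processing, followed by an arbitrary measurement of $m$ modes.

We prove that $\exp(\Omega(\min\{n/m,n^{1/3}\}))$ copies are needed to distinguish Gaussian fidelity $0.99$ from $0.01$, or to find a Gaussian state of fidelity $0.01$ when one of fidelity $0.49$ exists. At constant accuracy, and against Gaussian states of bounded photon number, polynomially many copies suffice if and only if $m=\Omega(n/\log n)$. Copy complexity $\mathrm{poly}(n,1/\epsilon)$ requires $m=\Omega(n)$. With constant thermal noise in front of the final measurement, $\exp(\Omega(n^{1/3}))$ copies are needed for every $m$.

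We also determine what polynomially many single-copy measurements achieve when $m=o(n/\log n)$. Suppose that the input has fidelity $F$ with a pure Gaussian state, that both have bounded mean photon number, and that any pure output is allowed. As the photon bound grows, the optimal expected fidelity tends to $(F+\sqrt{2F-1})/2$ for $F\ge1/2$, and to $F^2$ when $1/F$ is an integer. These values are attained with $O(n^2)$ heterodyne measurements.

## 1 Introduction

Optical measurements come at two very different prices. Homodyne and heterodyne detection work at room temperature and scale to many modes. Efficient photon counters are usually cryogenic, and an experiment may have far fewer of them than it has modes. It therefore matters how many counters a learning protocol needs.

We study this question for *agnostic tomography of pure Gaussian states*. Let $\mathcal G$ be the set of pure Gaussian states on $n$ modes, and for a state $\rho$ let
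$$\mathrm{opt}=1-\sup_{\psi\in\mathcal G}\langle\psi|\rho|\psi\rangle .$$
The task is to output a state in $\mathcal G$ whose infidelity with $\rho$ is at most $\mathrm{opt}+\epsilon$.

Arulandu, Chen, Chen, Li and Ma [ACC+26] gave two protocols. Up to a mild dependence on energy, the first uses $\mathrm{poly}(n,1/\epsilon)$ copies when $\mathrm{opt}$ is small. The second uses $n^{\mathrm{poly}(1/\epsilon)}$ copies for any $\mathrm{opt}$, and yields a tolerant Gaussianity test at every threshold. Both apply a non-Gaussian measurement to *every* mode of a copy. The same work shows that Gaussian measurements alone incur excess error $\Omega(\mathrm{opt}^2)$ unless they use $\exp(\Omega(n^{1/3}))$ copies.

That lower bound leaves room for two large improvements. It allows that a single counter, placed behind a well-chosen interferometer, could replace all $n$. It also allows that Gaussian measurements alone could give a coarse tolerant test, or a constant-factor approximation at low fidelity. We rule out both.

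### 1.1 Results

An *$m$-counter protocol* proceeds in rounds and keeps only classical information between them. A round takes any number of fresh copies, processes them jointly by Gaussian operations with feed-forward, and ends with an arbitrary measurement of $m$ modes. This last measurement need not be photon counting. Its outcome may control later rounds, but not Gaussian operations in its own round. Throughout,
$$\beta=\min\{n/m,\;n^{1/3}\}.$$

**Theorem 1.1** (Few counters cannot test or weakly learn (informal, see Theorems 4.1 and 4.2)). *Fix a small $\delta>0$. An $m$-counter protocol needs $\exp(\Omega(\beta))$ copies to do either of the following with probability $2/3$:*

1. *distinguish $\mathrm{opt}\le\delta$ from $\mathrm{opt}\ge1-\delta$;*
2. *output a Gaussian state of fidelity at least $\delta$, given that one of fidelity $1/2-\delta$ exists.*

*This holds even for mixtures of coherent states with $O(1)$ photons on average.*

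The exponent $n/m$ is the right one.

**Theorem 1.2** (The threshold is $n/\log n$ (informal, see Theorem 5.2 and Corollary 5.3)). *Fix $\epsilon<1/2$ and a sufficiently large constant $H$. Consider agnostic tomography against Gaussian states of mean photon number at most $H$. For $m\ge n^{2/3}$, it can be done with $n^{O(1)}\exp(O(n/m))$ copies. Hence polynomially many copies suffice if and only if $m=\Omega(n/\log n)$.*

A fully polynomial guarantee needs counters on a constant fraction of the modes.

**Theorem 1.3** (High precision (informal, see Theorems 4.3 and 5.4)). *Suppose that $\mathrm{opt}$ is promised to be at most a small constant, that $\epsilon=n^{-\Theta(1)}$, and that $n^{0.7}\le m\le cn$. Then $n^{\Omega(n/m)}$ copies are necessary, and $n^{O(n/m)}$ copies suffice after the Gaussian warm start of [ACC+26].*

The counters must also be nearly noiseless.

**Theorem 1.4** (Noisy counters (informal, see Theorems 4.1 and 4.2)). *Suppose that every mode receives $\kappa\in(0,1]$ photons of thermal noise just before the final measurement. Then both tasks of Theorem 1.1 need $\exp(\Omega((\kappa n)^{1/3}))$ copies, however many modes are measured.*

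Finally, we ask what remains possible below the threshold. Define
$$g(F)=\begin{cases}F^2,&0\le F\le 1/2,\\[2pt] \tfrac12\big(F+\sqrt{2F-1}\big),&1/2\le F\le1.\end{cases}$$

**Theorem 1.5** (Optimal fidelity below the threshold (informal, see Theorems 4.2 and 6.1)). *Fix $\delta>0$. Suppose that $\rho$ has fidelity $F$ with a pure Gaussian state, and that both have mean photon number $O(1)$.*

1. *With $O(n^2)$ heterodyne measurements, one can output a pure state of expected fidelity at least $g(F)-\delta$. One can also output a pure Gaussian state of expected fidelity at least $F^2-\delta$.*
2. *Suppose that $F\ge1/2$ or that $1/F$ is an integer. A single-copy $m$-counter protocol needs $\exp(\Omega(\beta))$ copies to guarantee expected fidelity above $g(F)+\delta$ on such inputs of fidelity $F-\delta$.*

At low fidelity, then, the price of having too few counters is that the fidelity gets squared. Near fidelity one, the optimal infidelity is $\mathrm{opt}+\mathrm{opt}^2/4+O(\mathrm{opt}^3)$.

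All of our bounds concern copies. The protocol of Theorem 1.5 is not time-efficient, and its constant comes from a compactness argument. We do not determine the optimal curve for Gaussian outputs when $F>1/2$. We also leave open whether feed-forward from the counters *within* a round changes the threshold.

### 1.2 Our Techniques

**Complex temperatures.** We start from the idea in [ACC+26, §5.2] of spreading a few photons over $n$ modes, with a random intensity whose moments are matched. Their analysis compares Wigner functions, and so does not extend to an arbitrary measurement of even one mode.

We instead feed a round a thermal state with $u$ photons in total, and continue its acceptance probability to complex $u$. Our main lemma bounds the continuation by $\exp(O(m|u|/n+|u|^2/n))$. The first term is due to the counters. The second is due to all the Gaussian processing, including any attempt to steer photons toward the counters. Cauchy's estimate then shows that a round sees only low moments of $u$.

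**A counterfeit vacuum.** Moment matching now gives two indistinguishable states. One is almost the vacuum, and the other has almost no overlap with any pure state. By attaching them as flags to an extra mode in a state $\pi$, an adversary can secretly choose which part of $\pi$ counts toward the fidelity. Optimizing over $\pi$ gives $g$.

**The matching protocol.** We show that this is the only obstruction. Any fixed number of Gaussian states of bounded photon number can be described, up to small error, by a bounded number of modes. Some are ordinary modes, and the others are collective modes of photon pairs. Heterodyne data determine the reduced state of these modes, which plays the role of $\pi$.

### 1.3 Related work

**Learning and testing Gaussian states.** The closest work is [ACC+26], whose lower bound for Gaussian measurements corresponds to $m=0$. For exactly Gaussian inputs, non-Gaussian measurements save polynomial factors in $n$ or remove the dependence on energy [CMF+26, CGYZ26, Rub26]. Heterodyne detection can find the nearest pure state to a mixed *Gaussian* input [PZCP26]. The Gaussianity tests of [IOP+26, YPH+26, BCWW26] use a number of copies independent of $n$, and do not restrict the number of counters.

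**Data hiding.** Sabapathy and Winter [SW21] constructed nearly orthogonal states of energy $\Theta(n)$ that Gaussian measurements cannot distinguish. Our states have $O(1)$ photons, one of them is nearly the vacuum, and they stay hidden from $o(n/\log n)$ counters.

**Population recovery.** The exponents $n/m$ and $n^{1/3}$ are those of classical lossy and noisy population recovery, where complex analysis is also central [MS13, PSW17, DOS17]. There the observation channel is fixed, whereas our learner designs it adaptively. Our upper bound with counters uses the smoothed estimator of [OSW16, PSW17].

**Other tools.** Moment matching with an atom at zero follows [WY19]. Complex coherent amplitudes come from the positive-$P$ representation [DG80]. Section 6 combines minimum-distance estimation [DL01], the pretty good measurement [HW94], the splitting of a quadratic form into low-rank and spread parts [DKN10], and the approximation of collective excitations by bosons [HP40].

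## 2 Preliminaries

The positive constants $C$ and $c$ may change between occurrences. They are universal unless stated otherwise.

### 2.1 Bosonic states

We write $a_1,\dots,a_n$ for the annihilation operators, $N$ for the total photon number, and $\Pi_K$ for the projector onto $N\le K$. Let $\mathcal S_H$ be the set of states with $\operatorname{tr}(\rho N)\le H$. For a fixed number of modes, it is compact in trace norm. Put
$$\mathcal G_H=\mathcal G\cap\mathcal S_H,\qquad F_H(\rho)=\max_{\psi\in\mathcal G_H}\langle\psi|\rho|\psi\rangle .$$
We also write $\psi$ for $|\psi\rangle\langle\psi|$.

Coherent states are indexed by $\xi\in\mathbb R^{2n}\cong\mathbb C^n$, with $|\langle\xi|\xi'\rangle|=e^{-|\xi-\xi'|^2/2}$. A state is *classical* if it is a mixture of coherent states. The thermal state with $u$ photons in total is
$$\tau_u=\mathbb E\,|\xi\rangle\langle\xi|,\qquad \xi\sim\mathcal N\big(0,\tfrac{u}{2n}I\big).$$
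It is diagonal in the Fock basis. Its largest eigenvalue is its vacuum probability $(1+u/n)^{-n}$.

For $\theta=(b,A)$ with $b\in\mathbb C^n$ and $A$ complex symmetric, put
$$K_\theta=\sum_ib_ia_i^\dagger+\tfrac12\sum_{i,j}A_{ij}a_i^\dagger a_j^\dagger,\qquad \|\theta\|^2=|b|^2+\tfrac12\|A\|_F^2.$$

**Fact 2.1** ([ACC+26, §§3.4 and 4.2]). *Every $\psi\in\mathcal G_H$ is a multiple, of modulus at most one, of some $e^{K_\theta}|0\rangle$ with $|b|^2\le4H$ and $\|A\|_F^2\le H$. Moreover, $\|K_\theta\Pi_K\|\le2(K+2)\|\theta\|$ for all $\theta$ and $K$.*

### 2.2 The measurement model

**Definition 2.2.** An *$m$-counter round* starts with finitely many fresh copies and vacuum ancillas. It repeatedly applies a Gaussian unitary and homodynes one mode, until $m$ modes remain. It then applies an arbitrary POVM to those modes. Each unitary, and the final POVM, may depend on all earlier outcomes.

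A *$\kappa$-noisy round* is defined in the same way, with no bound on $m$. Just before the final POVM, the remaining modes undergo an unobserved displacement drawn from $\mathcal N(0,\frac\kappa2I)$.

A *protocol* is an adaptively chosen sequence of rounds, with classical memory between them. It is *single-copy* if each round uses one copy.

The Gaussian stage can implement any Gaussian ancilla, channel or measurement. In particular, a round may apply a Gaussian unitary, count photons in $m$ modes, and heterodyne the rest.

**Definition 2.3.** A pair of $n$-mode states $(\sigma_0,\sigma_1)$ is *$\zeta$-hidden* from a class of rounds if the following holds. For every round in the class and every classical state $\omega$ of further modes, the outcome laws on $\sigma_0\otimes\omega$ and $\sigma_1\otimes\omega$ are within $\zeta$ in total variation.

## 3 Hiding the vacuum from few counters

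In Sections 3.1 and 3.2, we fix a round whose input is one $n$-mode register and some coherent ancillas.

### 3.1 A normal form for the Gaussian stage

Let $y$ be the vector of homodyne outcomes, and let $p(y)$ be its density when the register is in the vacuum.

**Lemma 3.1.** *For each $y$, there are a vector $h\in\mathbb R^{2n}$, real matrices $J\succeq0$ and $L\in\mathbb R^{2m\times2n}$, and a Gaussian unitary $G$ with the following properties. On input $|\xi\rangle$, the density at $y$ is*
$$p(y)\exp\big(h^\top\xi-\tfrac12\xi^\top J\xi\big),$$
*and the remaining state is $G|L\xi\rangle$. Moreover, $J/4+L^\top L\preceq I$.*

*Proof.* Freeze the unitaries that the round chooses along $y$. This gives a non-adaptive circuit which, at the outcome $y$, has the same density and the same conditional state as the round. Its measurements can be deferred to the end.

The outcome of the frozen circuit has law $\mathcal N(\mu+T\xi,S)$ for some $\mu$, $T$ and $S\succ0$. This gives the density, with $h=T^\top S^{-1}(y-\mu)$ and $J=T^\top S^{-1}T$.

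Given any outcome $y'$ of the frozen circuit, the remaining state is pure and Gaussian. Its covariance is independent of $(\xi,y')$, and its mean is affine in $(\xi,y')$. It therefore equals $G_{y'}|L\xi\rangle$, with $L$ independent of $y'$.

It follows that the classical-quantum outputs of the frozen circuit on $|0\rangle$ and $|\xi\rangle$ have root fidelity $\exp(-\xi^\top J\xi/8-|L\xi|^2/2)$. By monotonicity of fidelity, this is at least $e^{-|\xi|^2/2}$. ∎

### 3.2 Complex temperatures

Fix an event in the outcome space of the round. Let $P(u)$ be its probability on input $\tau_u$.

**Lemma 3.2** (Main lemma). *For an $m$-counter round, $P$ extends holomorphically to $|u|\le cn$, and there*
$$|P(u)|\le\exp\big(C(m|u|+|u|^2)/n\big).$$

*Proof.* Put $s=u/(2n)$ and $\omega(x)=|x\rangle\langle x|$. For $s>0$, average Lemma 3.1 over $\xi\sim\mathcal N(0,sI)$ and complete the square. This gives
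$$P=\int p(y)\,\lambda_y(s)\operatorname{tr}\big(E_y\,\Omega_y(s)\big)\,dy.\tag{1}$$
Here $0\preceq E_y\preceq I$, and with $\Sigma=s(I+sJ)^{-1}$ and $z\sim\mathcal N(0,I_{2n})$,
$$\lambda_y(s)=\frac{e^{h^\top\Sigma h/2}}{\sqrt{\det(I+sJ)}},\qquad \Omega_y(s)=\mathbb E\,\omega\big(L\Sigma h+L\Sigma^{1/2}z\big).$$
We continue the two factors separately, using $0\preceq J\preceq4I$ and $\|L\|\le1$.

*The scalar factor.* For complex $|s|\le1/20$, we have $\|\Sigma\|\le2|s|$ and $\|\Sigma-sI\|\le8|s|^2$. Hence
$$\Big|\log\lambda_y(s)-\tfrac s2\big(|h|^2-\operatorname{tr}J\big)\Big|\le4|s|^2|h|^2+Cn|s|^2.\tag{2}$$

For $s>0$, the function $p\lambda(s)$ is a probability density. Since $\lambda_y(1)\ge5^{-n}e^{|h|^2/10}$, the function $pe^{|h|^2/10}$ is integrable. Also $|\lambda_y(s)|\le C^ne^{|s||h|^2}$ on the disc, so $\int p\lambda(s)$ is holomorphic there. By the identity theorem,
$$\int p(y)\lambda_y(s)\,dy=1\qquad(|s|<1/20).\tag{3}$$

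*The state.* For $x=(x',x'')\in\mathbb C^{2m}$, put $\alpha=x'+ix''$ and $\tilde\alpha=x'-ix''$. The formula
$$\omega(x)=e^{-\tilde\alpha\cdot\alpha}\,e^{\alpha\cdot a^\dagger}|0\rangle\langle0|e^{\tilde\alpha\cdot a}$$
extends $\omega$ to an entire function. This operator has rank one, and
$$\|\omega(x)\|_1=\exp\big(\tfrac12|\alpha-\overline{\tilde\alpha}|^2\big)=\exp\big(2|\operatorname{Im}x|^2\big).$$

Take $\Sigma^{1/2}=\sqrt s\,(I+sJ)^{-1/2}$. The vector $Z=L(\operatorname{Im}\Sigma^{1/2})z$ is a centered Gaussian in $\mathbb R^{2m}$, with covariance at most $2|s|I$. Since $|L\Sigma h|\le2|s||h|$, we obtain
$$\|\Omega_y(s)\|_1\le \mathbb E\,e^{4|Z|^2+16|s|^2|h|^2}\le A\,e^{D|s|^2|h|^2},\tag{4}$$
where $A=(1-16|s|)^{-m}$ and $D=16$. As $z$ is symmetric, $\Omega_y$ is even in $\sqrt s$, and so is holomorphic in $s$.

*Integration over $y$.* Suppose that $(40+2D)|s|\le1$. The integrand in (1) is dominated by a multiple of $pe^{|h|^2/10}$, so (1) is holomorphic. Put
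$$s'=\operatorname{Re}s+(40+2D)|s|^2,$$
so that $s'$ is real and $|s'|\le2|s|$. Apply (2) at both $s$ and $s'$, and use $\operatorname{tr}J\le8n$. The terms in $|h|^2$ cancel, leaving
$$|\lambda_y(s)|\,e^{D|s|^2|h|^2}\le e^{CDn|s|^2}\lambda_y(s').$$
By (3) and (4), $|P|\le Ae^{CDn|s|^2}$. This is the claimed bound. ∎

The same argument handles noise, with a different estimate in place of (4). The proof is in Appendix A.

**Lemma 3.3.** *For a $\kappa$-noisy round with $\kappa\in(0,1]$, $P$ extends holomorphically to $|u|\le c\sqrt\kappa\,n$, and there $|P(u)|\le\exp(C|u|^2/(\kappa n))$.*

**Corollary 3.4.** *Let $U_0,U_1\in[0,B]$ be random variables with the same first $k$ moments, and let $\sigma_b=\mathbb E\,\tau_{U_b}$.*

1. *If $B\le cn$, the pair is $3^{-k}e^{C(mB+B^2)/n}$-hidden from $m$-counter rounds.*
2. *If $B\le c\sqrt\kappa\,n$, the pair is $3^{-k}e^{CB^2/(\kappa n)}$-hidden from $\kappa$-noisy rounds.*

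*Proof.* By convexity, we may assume that the ancillas are coherent. Write $P(u)=\sum_jP_ju^j$, and let $M$ be the maximum of $|P|$ on $|u|=3B$. Cauchy's estimate gives $|P_j|\le M(3B)^{-j}$. Therefore
$$|\mathbb EP(U_1)-\mathbb EP(U_0)|\le\sum_{j>k}|P_j|B^j\le3^{-k}M.\qquad∎$$

### 3.3 A counterfeit vacuum

We need one variable that is almost always zero and another that is always large, both of bounded mean.

**Lemma 3.5.** *For $\delta\in(0,1)$ and $k\ge1$, there are $U_0,U_1\in[0,64k^2/\delta^3]$ with the same first $k$ moments, such that*
$$U_0\ge1/\delta,\qquad \Pr[U_1=0]\ge1-\delta,\qquad \mathbb EU_0=\mathbb EU_1\le3/\delta.$$

*Proof.* Put $\ell=1/\delta$ and $M=8/\delta$. Take the nodes $0$, $\ell$, $M\ell$, and $u_j=M^2\ell j^2$ for $1\le j\le k$. Let $W$ be the monic polynomial with these roots, and give the node $x$ the weight $w_x=W'(0)/W'(x)$. By the formula for divided differences, $\sum_xw_xq(x)=0$ for every polynomial $q$ of degree at most $k+1$.

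We have $w_0=1$. Direct evaluation gives
$$w_{M\ell}=\frac1{M-1}\prod_{j=1}^k\Big(1-\frac1{Mj^2}\Big)^{-1}\le\frac2M,$$
$$|w_{u_j}|=\frac{M\ell^2}{(u_j-\ell)(u_j-M\ell)}\cdot\frac{2\,k!^2}{(k-j)!\,(k+j)!}\le\frac4{M^3j^4}.$$
The absolute values of these weights sum to at most $3/M<1$. All the weights sum to zero, so $w_\ell<0$.

Let $U_1$ and $U_0$ follow the normalized positive and negative parts of $w$. The common normalizer lies in $[1,1+3/M]$, so $\Pr[U_1=0]\ge1-\delta$. Finally,
$$\mathbb EU_1\le2\ell+\frac{4\ell}M\sum_jj^{-2}\le3\ell.\qquad∎$$

**Proposition 3.6.** *For each $\delta\in(0,1)$, there is $c_\delta>0$ such that the following holds for all $n$ and $m$. There are classical states $\sigma_0,\sigma_1\in\mathcal S_{3/\delta}$ with*
$$\langle0|\sigma_1|0\rangle\ge1-\delta,\qquad \|\sigma_0\|\le\delta,$$
*which are $2e^{-c_\delta\beta}$-hidden from $m$-counter rounds. The same holds for $\kappa$-noisy rounds, with $(\kappa n)^{1/3}$ in place of $\beta$.*

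*Proof.* Apply Lemma 3.5 with $k=\max\{1,\lfloor c_1\beta\rfloor\}$, where $c_1$ is small in terms of $\delta$. Let $\sigma_b=\mathbb E\,\tau_{U_b}$. The norm bound follows from $(1+u/n)^{-n}\le1/(1+u)$.

Suppose that $c_1\beta\ge1$, and put $B=64k^2/\delta^3$. Then
$$B\le cn,\qquad mB/n\le64c_1k/\delta^3,\qquad B^2/n\le64^2c_1^3k/\delta^6.$$
For small $c_1$, Corollary 3.4 gives $\zeta\le2^{-k}\le2\cdot2^{-c_1\beta}$. If $c_1\beta<1$, the last bound is trivial.

The noisy case is the same. There $B^2/(\kappa n)\le64^2c_1^3k/\delta^6$ and $B\le c\kappa n$. ∎

The next lemma passes from one round to a whole protocol.

**Lemma 3.7.** *Let $(\sigma_0,\sigma_1)$ be $\zeta$-hidden from the rounds of a protocol that uses at most $T$ copies. Suppose that*
$$\rho-\rho'=(\sigma_1-\sigma_0)\otimes(p\,\omega-p'\omega'),$$
*where $\omega,\omega'$ are classical, $p,p'\ge0$ and $p+p'\le1$. Suppose also that the protocol is single-copy, or that $\rho$ and $\rho'$ are classical. Then its output laws on $\rho$ and $\rho'$ are within $T\zeta$ in total variation.*

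*Proof.* Replace the copies one at a time. For the $j$th replacement, condition on the history before the round that uses copy $j$. Any other copies in that round are classical ancillas. The later rounds amount to classical post-processing of its outcome. By linearity, the replacement changes any probability by at most $(p+p')\zeta$. ∎

## 4 Hardness with few photon counters

The learning instances in this section have $n$ *flag* modes and one *signal* mode. The extra mode affects only the constants.

### 4.1 Testing and the low-fidelity regime

**Theorem 4.1.** *For each $\delta\in(0,1/2)$, there is $c>0$ with the following property. An $m$-counter protocol that distinguishes $\mathrm{opt}\le\delta$ from $\mathrm{opt}\ge1-\delta$ with probability $2/3$ uses at least $ce^{c\beta}$ copies, even on classical inputs in $\mathcal S_{3/\delta}$. The same holds for $\kappa$-noisy protocols, with $(\kappa n)^{1/3}$ in place of $\beta$.*

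*Proof.* Such a protocol distinguishes the states $\sigma_1$ and $\sigma_0$ of Proposition 3.6. Apply Lemma 3.7. ∎

**Theorem 4.2.** *Let $\delta\in(0,1)$. Let $F=1/k$ for an integer $k\ge2$, or let $F\in(1/2,1)$. There are $c,H>0$, depending only on $F$ and $\delta$, such that the following holds for all $n$ and $m$.*

*There is a finite family of $(n+1)$-mode states $\rho_i\in\mathcal S_H$ with $F_H(\rho_i)\ge F-\delta$. Consider any $m$-counter protocol that uses at most $ce^{c\beta}$ copies and, if $F>1/2$, is single-copy. Let $\phi$ be its output on $\rho_i$, for a uniformly random $i$. Then:*

1. *$\mathbb E\,\langle\phi|\rho_i|\phi\rangle\le g(F)+\delta$, even if $\phi$ may be any pure state.*
2. *If $F=1/k$ and $\phi$ is Gaussian, then $\Pr[\langle\phi|\rho_i|\phi\rangle\ge\delta]\le1/k+\delta$.*

*For $F=1/k$, the states are classical. The theorem also holds for $\kappa$-noisy protocols, with $(\kappa n)^{1/3}$ in place of $\beta$.*

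*Proof.* Take $\sigma_0,\sigma_1$ from Proposition 3.6 with parameter $\delta_0=\delta/3$. We will choose coherent states $\psi_i$ and a state $\pi$ of the signal mode, with $F\psi_i\preceq\pi$ for all $i$. Define
$$\rho_i=\sigma_1\otimes F\psi_i+\sigma_0\otimes(\pi-F\psi_i),\qquad \rho_*=\sigma_0\otimes\pi.$$
The Gaussian state $|0\rangle\otimes|\psi_i\rangle$ has fidelity at least $F-\delta$ with $\rho_i$. All mean photon numbers will be bounded in terms of $F$ and $\delta$.

We have $\rho_i-\rho_*=(\sigma_1-\sigma_0)\otimes F\psi_i$. By Lemma 3.7, for small $c$ the output law on $\rho_i$ is within $\delta_0$ of the output law on $\rho_*$. At a cost of $\delta_0$, we may therefore assume that $\phi$ is independent of $i$.

Let $\phi'$ be the reduced state of $\phi$ on the signal mode. Since $\|\sigma_0\|\le\delta_0$,
$$\langle\phi|\rho_i|\phi\rangle\le\delta_0+F\langle\psi_i|\phi'|\psi_i\rangle.\tag{5}$$
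For part 1, it thus suffices to arrange that $F\,\|\mathbb E_i\psi_i\|\le g(F)+\delta_0$.

*The case $F=1/k$.* Let $\psi_1,\dots,\psi_k$ have real amplitudes $R,2R,\dots,kR$ for a large integer $R$, and let $\pi=\mathbb E_i\psi_i$. Then $\rho_i$ and $\rho_*$ are classical. As $R\to\infty$, we have $\|\pi\|\to1/k$, which proves part 1.

For part 2, the state $\phi'$ is Gaussian. Hence $q(x)=\langle x|\phi'|x\rangle$ is log-concave in the real amplitude $x$. The Gram matrix of the coherent states with integer amplitudes has norm at most $\sum_{j\in\mathbb Z}e^{-j^2/2}<3$. It follows that $\sum_{x\in\mathbb Z}q(x)\le3$.

If $q\ge\delta_0$ at two multiples of $R$, then $q\ge\delta_0$ between them. This is impossible once $R>3/\delta_0$. By (5), $\phi$ has fidelity at least $\delta$ with at most one $\rho_i$.

*The case $F\in(1/2,1)$.* Put $s=(1+\sqrt{2F-1})/2$. Then $s^2+(1-s)^2=F$ and $s^2=g(F)$. Choose coherent states $\psi_\pm$ with opposite real amplitudes and inner product $2s^2/F-1\in(0,1)$. In an orthonormal basis $e_0,e_1$ of their span,
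$$\sqrt F\,|\psi_\pm\rangle=s\,|e_0\rangle\pm(1-s)\,|e_1\rangle.$$
Let $\pi=s|e_0\rangle\langle e_0|+(1-s)|e_1\rangle\langle e_1|$. Then $F\langle\psi_\pm|\pi^{-1}|\psi_\pm\rangle=1$, so $F\psi_\pm\preceq\pi$. Finally, $F\,\|(\psi_++\psi_-)/2\|=s^2=g(F)$. ∎

### 4.2 The high-fidelity regime

**Theorem 4.3.** *Let $\eta\in(0,1/2]$ and $\mathcal L=\log(\eta^2/\epsilon)$. Suppose that $12\le\mathcal L\le cn$ and $m\le cn$. Consider an $m$-counter protocol that achieves infidelity $\mathrm{opt}+\epsilon$ with probability $2/3$ on every $(n+1)$-mode state with $\mathrm{opt}\le\eta$. It uses at least*
$$\exp\big(c\min\{\mathcal Ln/m,\;n^{1/3}\mathcal L^{2/3}\}\big)$$
*copies. In particular, for constant $\eta$, copy complexity $\mathrm{poly}(n,1/\epsilon)$ requires $m=\Omega(n)$.*

*Proof.* *The flags.* Put $\ell=\mathcal L/4\ge3$ and
$$k=\big\lfloor c_1\min\{\ell n/m,\,(n\ell^2)^{1/3}\}\big\rfloor,$$
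for a small constant $c_1$. Taking $c$ small in terms of $c_1$ ensures that $k\ge\ell$.

Place the $k+1$ extrema of the Chebyshev polynomial $T_k$ in the interval $[\ell,\ell+16k^2/\ell]$. Lagrange interpolation gives weights with $q(0)=\sum_jw_jq(u_j)$ whenever $\deg q\le k$. Their signs alternate, so
$$\sum_j|w_j|=T_k\Big(1+\frac{\ell^2}{8k^2}\Big)\le e^{\ell/2}.$$
Let $U_0$ follow the positive part of $w$. Let $U_1$ follow the negative part together with a unit atom at zero. After normalization, their first $k$ moments agree, $U_0\ge\ell$, and $\Pr[U_1=0]\ge e^{-\ell/2}$.

Let $p_b$ be the vacuum probability of $\sigma_b=\mathbb E\,\tau_{U_b}$. Since $3\le\ell\le n$,
$$p_1-p_0\ge e^{-\ell/2}-2^{-\ell}\ge e^{-\ell}.$$
Apply Corollary 3.4 with $B=17k^2/\ell\le17c_1^2n$. We have $mB/n\le17c_1k$ and $B^2/n\le289c_1^3k$. So the pair is $2^{-k}$-hidden.

*The signal.* We use the gadget of [ACC+26, §5.2], modified to make it classical. With $|e^{i\varphi}\rangle$ denoting a coherent state, put
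$$\omega_\pm=\int_0^{2\pi}(1\pm\cos\varphi)\,|e^{i\varphi}\rangle\langle e^{i\varphi}|\,\frac{d\varphi}{2\pi},$$
$$\rho_\pm=(1-\eta)|0\rangle\langle0|+\tfrac\eta2\big(\sigma_1\otimes\omega_\pm+\sigma_0\otimes\omega_\mp\big).$$
Both states have $\mathrm{opt}\le\eta$. Their average $\bar\rho$ is Fock-diagonal, so its vacuum entry $v\ge1/2$ equals $\|\bar\rho\|$.

Consider the block of $\rho_+$ in which the flag modes are in the vacuum. Its Fock entries are nonnegative, and its $(0,1)$ entry is $x=\eta(p_1-p_0)/(4e)$. The coherent state with signal amplitude $x$ therefore has fidelity at least
$$e^{-x^2}(v+2x^2)\ge v+x^2/2>v+\epsilon.$$
The last step uses $x^2/2\ge\epsilon\,e^{\mathcal L/2}/(32e^2)$. The amplitude $-x$ does equally well for $\rho_-$.

An output that is valid for both inputs would have fidelity above $\|\bar\rho\|$ with $\bar\rho$, which is impossible. The two output laws thus differ by at least $1/3$. Since
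$$\rho_+-\rho_-=\tfrac\eta2(\sigma_1-\sigma_0)\otimes(\omega_+-\omega_-),$$
Lemma 3.7 gives $T\ge2^k/3$. For the last assertion of the theorem, take $\epsilon=1/n$. ∎

## 5 Agnostic learning with few photon counters

For the upper bounds, we place on-off detectors on a random set of modes. If each mode is chosen with probability $t$ and $w$ modes are occupied, the number of clicks has law $\mathrm{Bin}(w,t)$.

**Lemma 5.1** (Smoothed estimator [OSW16, PSW17]). *For $t\in(0,1)$ and $\lambda>0$, there is a real function $\chi$ with $|\chi|\le e^{\lambda/t}$ such that $f(w)=\mathbb E\,\chi(\mathrm{Bin}(w,t))$ satisfies*
$$f(0)=1,\qquad |f(w)|\le e^{-\lambda/2}\quad(w\ge1).$$
*For $\lambda=1$, we also have $|f(w)|\le(w+1)^{-c_0}$, with $c_0>0$ universal.*

*Proof.* Let $X$ be Poisson with mean $\lambda$, and put $\chi(j)=(1-1/t)^j\Pr[X\ge j]$. Then $|\chi|\le\mathbb E\,t^{-X}\le e^{\lambda/t}$. For $w\ge1$,
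$$f(w)=(1-t)^w\,\mathbb E\Big[(-1)^X\binom{w-1}X\Big]=(1-t)^we^{-\lambda}L_{w-1}(\lambda),$$
where $L_j$ is the Laguerre polynomial. The claims follow from the bounds $|L_j(\lambda)|\le e^{\lambda/2}$ and $L_j(1)=O(j^{-1/4})$ [Sze75, (7.21.3) and Theorem 8.22.1]. ∎

The polynomial decay of $f$ lets us control the bias on the whole low-photon block in operator norm. Controlling each entry separately would put an extra factor $\log n$ in the exponent.

**Theorem 5.2.** *Fix $H\ge1$ and $\epsilon\in(0,1)$. Let $n$ be sufficiently large and let $n^{2/3}\le m\le n$. There is a non-adaptive single-copy $m$-counter protocol that uses $n^Ce^{Cn/m}$ copies of an arbitrary state $\rho$, where $C=C(H,\epsilon)$. With probability $0.99$, it estimates $\langle\psi|\rho|\psi\rangle$ to within $\epsilon$ simultaneously for all $\psi\in\mathcal G_H$.*

*Proof.* Put $K=\lceil36H/\epsilon^2\rceil$. By Markov's inequality, $\|(I-\Pi_K)\psi\|\le\epsilon/6$ for $\psi\in\mathcal G_H$. It therefore suffices to estimate $\Pi_K\rho\Pi_K$ to within $2\epsilon/3$ in operator norm. This block has dimension $d\le(n+1)^K$.

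*A surrogate for the block.* Let $Y_S$ count the occupied modes in a set $S$, and let $Y$ count all occupied modes. For a Fock index $j$ with at most $K$ photons, let $T_j$ act as $|0\rangle\langle j_i|$ on each mode $i$ with $j_i>0$, and as the identity elsewhere.

Use Lemma 5.1 with $\lambda=1$ and $t=m/(4pn)$, for an integer $p$ chosen below. Define the Hermitian matrix
$$R_{jk}=\operatorname{tr}\big(T_j\rho T_k^\dagger\,f(Y)^p\big).$$
For a unit vector $v$ in the block, put $T=\sum_j\bar v_jT_j$. Then $\langle v|R|v\rangle=\operatorname{tr}(T\rho T^\dagger f(Y)^p)$. The sector $Y=0$ contributes exactly $\langle v|\rho|v\rangle$.

Now fix $w\ge1$. For a vector $\varphi$ and a Fock index $y$ with $w$ occupied modes,
$$(T\varphi)(y)=\sum_j\bar v_j\,\varphi(y+j),$$
where the sum runs over those $j$ whose support is disjoint from that of $y$. Each Fock index arises as such a $y+j$ in at most $\binom{w+K}K\le(w+1)^K$ ways. Cauchy–Schwarz gives $\|\mathbf 1_{Y=w}T\|^2\le(w+1)^K$. Hence, for a suitable $p=p(K,\epsilon)$,
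$$\|R-\Pi_K\rho\Pi_K\|\le\sum_{w\ge1}(w+1)^{K-c_0p}\le\epsilon/3.$$

*Estimating its entries.* Draw independent sets $S_1,\dots,S_p$, each containing each mode independently with probability $t$. The operator $O=\prod_l\chi(Y_{S_l})$ has mean $f(Y)^p$ and norm at most $e^{p/t}$.

The operator $T_k^\dagger OT_j$ acts on at most $2K+\sum_l|S_l|$ modes. By the Chernoff bound, this exceeds $m$ with probability at most $e^{-m/12}$. In that case, record zero. Otherwise, measure its Hermitian or anti-Hermitian part, which needs only on-off detection outside $2K$ modes.

This estimates $R_{jk}$ with bias at most $e^{4p^2n/m-m/12}$, which is below $\epsilon/(6d)$ for large $n$. By Hoeffding's inequality, $n^Ce^{2p/t}$ copies estimate all entries to within $\epsilon/(3d)$. ∎

**Corollary 5.3.** *Fix $\epsilon\in(0,1/2)$ and a sufficiently large constant $H$. An $m$-counter protocol with $\mathrm{poly}(n)$ copies can output, with probability $2/3$, a pure Gaussian state of fidelity at least $F_H(\rho)-\epsilon$ if and only if $m=\Omega(n/\log n)$.*

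*Proof.* For sufficiency, maximize the estimates of Theorem 5.2 at accuracy $\epsilon/2$. For necessity, part 2 of Theorem 4.2, with $k=2$ and small $\delta$, forces $\beta=O(\log n)$. ∎

For high precision, we use the following result of [ACC+26, §§3.3–3.4]. Suppose that $\mathrm{opt}$ is below a universal constant and that the closest Gaussian state has energy at most $E$. Then infidelity $\mathrm{opt}+\epsilon$ is achieved by a warm start with $\widetilde O(n^2\log\log E)$ Gaussian measurements, followed by $O(n^2\log(1/\epsilon))$ fidelity estimates. Each estimate concerns a specified pure Gaussian state and has accuracy $c\epsilon/n^2$.

**Theorem 5.4.** *In this setting, let $\epsilon\le1/2$ and $C\sqrt{n\log(n/\epsilon)}\le m\le n$. After the warm start, Gaussian unitaries and $m$ on-off detectors achieve infidelity $\mathrm{opt}+\epsilon$ with probability $2/3$, using $(n/\epsilon)^{O(n/m)}$ further copies.*

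*Proof.* To estimate a fidelity to accuracy $a$, first map the Gaussian state to the vacuum. Then use Lemma 5.1 with $t=m/(2n)$ and $\lambda=2\log(3/a)$. Record zero whenever more than $m$ modes are chosen.

For $a=c\epsilon/n^2$, the bias is at most $a/3+e^{\lambda/t-m/6}\le2a/3$. The recorded values are bounded by $e^{\lambda/t}=(n/\epsilon)^{O(n/m)}$. Hoeffding's inequality and a union bound finish the proof. ∎

## 6 Agnostic learning with heterodyne measurements

We now show that the value $g(F)$ in Theorem 4.2 is attained with no counters at all.

**Theorem 6.1.** *Fix $H\ge1$ and $F,\delta\in(0,1)$. There is $C=C(H,F,\delta)$ such that the following holds for all $n$. From $Cn^2$ heterodyne measurements of any $\rho\in\mathcal S_H$ with $F_H(\rho)\ge F$, one can output:*

1. *a pure state of expected fidelity at least $g(F)-\delta$;*
2. *a state in $\mathcal G_H$ of expected fidelity at least $F^2-\delta$.*

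Let $\mathcal A_Q$ be the family of subsets of $\mathbb R^{2n}$ defined by $Q$ inequalities $q\le0$, where each $q$ is a real polynomial of degree at most two. Let $d_Q(\rho,\rho')$ be the largest difference between the heterodyne probabilities that $\rho$ and $\rho'$ assign to a set in $\mathcal A_Q$.

### 6.1 Compression to collective modes

**Lemma 6.2.** *For all $r$, $H$ and $\epsilon\in(0,1)$, there is $Q$ such that the following holds for every $n$. Let $\psi_1,\dots,\psi_r\in\mathcal G_H$, and let $\rho_1,\dots,\rho_r\in\mathcal S_H$ satisfy $d_Q(\rho_i,\rho_j)\le1/Q$ for all $i,j$. Then there is a channel $\Lambda$, with a Kraus operator $V$, such that for all $i,j$,*
$$\|V|\psi_i\rangle\|^2\ge1-\epsilon,\qquad \|\Lambda(\rho_i)-\Lambda(\rho_j)\|_1\le\epsilon.$$

*Proof.* Suppose that there is a counterexample for each $Q$. We let $Q\to\infty$ and pass to subsequences freely.

*Step 1: choosing the modes.* Let $\theta_i=(b_i,A_i)$ be the parameters of $\psi_i$. A passive change of modes preserves the hypotheses. So we may assume that
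$$\sum_i\big(b_ib_i^\dagger+A_iA_i^\dagger\big)$$
is diagonal, with entries $\mu_1\ge\mu_2\ge\cdots$, padded by zeros. By Fact 2.1, $\sum_l\mu_l\le5rH$. We may assume that each $\mu_l$ converges.

Fix a small $\zeta>0$. Choose $d$ so that the limits with $l>d$ sum to less than $\zeta^2$. Then let $d'\to\infty$ so slowly that $\sum_{d<l\le d'}\mu_l\le2\zeta^2$. Let $P_0,P_1,P_2$ project onto the coordinates $l\le d$, $d<l\le d'$ and $l>d'$. We may assume that $P_0$ has constant rank, which we again call $d$.

Since $\mu_{d'+1}\to0$, we have
$$|P_1b_i|^2+\|P_1A_i\|_F^2\le2\zeta^2,\qquad |P_2b_i|+\|P_2A_i\|\to0.$$
Also $\|P_2A_iP_0\|_F\le\sqrt d\,\|P_2A_i\|\to0$.

We may assume that the Gram matrix of the matrices $P_2A_iP_2$ converges. Apply Gram–Schmidt, dropping the residuals that tend to zero. This gives at most $r$ symmetric matrices $B_l$, supported on the range of $P_2$, with
$$\operatorname{tr}(B_k^\dagger B_l)=2\delta_{kl},\qquad \|B_l\|\to0.$$
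Each $\theta_i$ is then within $C\zeta+o(1)$ of a parameter
$$\theta_i'=\Big(P_0b_i,\;P_0A_iP_0+\sum_lc_{il}B_l\Big)$$
with bounded coefficients $c_{il}$.

Let $W_1^\dagger,\dots,W_D^\dagger$ be the operators $a_1^\dagger,\dots,a_d^\dagger$ together with the pair creation operators $K_{(0,B_l)}$. The number $D$ is fixed along the sequence.

Choose $K$ with $\sqrt{H/K}\le\epsilon/16$. By Fact 2.1, the map $\theta\mapsto\Pi_Ke^{K_\theta}|0\rangle$ is Lipschitz on bounded sets, uniformly in $n$. For $\zeta$ small in terms of $H$ and $\epsilon$, it follows that
$$\big\||\psi_i\rangle-q_i(W^\dagger)|0\rangle\big\|\le\epsilon/8+o(1),\tag{6}$$
where the $q_i$ are polynomials of bounded degree and bounded coefficients.

*Step 2: swapping them out.* Add $D$ ancilla modes with annihilation operators $c_l$. Let $N'$ be the total photon number, where a photon in ancilla $l$ counts twice if $W_l$ is a pair operator. We call an operator $o(1)$ if its norm on $\{N'\le K'\}$ tends to zero for every fixed $K'$. The operators $W_l$, $c_l$ and their adjoints shift $N'$ by at most two, and are uniformly bounded on each such subspace.

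The $W_l$ commute with each other, and
$$[W_k,W_l^\dagger]=\delta_{kl}+o(1).$$
Indeed, linear and pair operators act on disjoint modes. For pair operators with matrices $B$ and $B'$, the error term is $\sum_{i,j}(B'\bar B)_{ij}a_i^\dagger a_j$. On $\{N\le K'\}$, it has norm at most $K'\|B\|\|B'\|$.

The anti-Hermitian operator $X=\sum_l(W_lc_l^\dagger-W_l^\dagger c_l)$ preserves the finite-dimensional eigenspaces of $N'$. It satisfies
$$[c_l,X]=W_l,\qquad [W_l,X]=-c_l+o(1).$$
So the derivative of $e^{-tX}(c_l\sin t+W_l\cos t)e^{tX}$ is $o(1)$, uniformly in $t$. For $S=e^{\pi X/2}$, we conclude that
$$S^\dagger c_lS=W_l+o(1).\tag{7}$$

Let $\Lambda$ add vacuum ancillas, apply $S$, and discard the original modes. Let $V$ be its Kraus operator for finding the original modes in the vacuum. Since $S$ fixes the joint vacuum, (7) gives
$$S\big(q_i(W^\dagger)|0\rangle\otimes|0\rangle\big)=|0\rangle\otimes q_i(c^\dagger)|0\rangle+o(1).$$
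Together with (6), this yields $\|V|\psi_i\rangle\|\ge1-\epsilon/4-o(1)$. The first conclusion therefore holds for large $Q$.

*Step 3: identifying the outputs.* The states $\Lambda(\rho_i)$ have $D$ modes and mean photon number at most $H$. By compactness, we may assume that they converge in trace norm to states $\pi_i$.

Write $W_l=w_l(a)$ for a polynomial $w_l$. Let $w=(w_1(z),\dots,w_D(z))$, where $z\in\mathbb C^n$ is the heterodyne outcome. We claim that the law of $w$ under $\rho_i$ converges weakly to the heterodyne law of $\pi_i$.

First replace $\rho_i$ by $\rho_i'=\Pi_{K'}\rho_i\Pi_{K'}$, for a fixed $K'$. Heterodyne moments are anti-normally ordered expectations. So (7) gives, for all multi-indices $\alpha,\gamma$,
$$\mathbb E_{\rho_i'}\big[w^\alpha\bar w^\gamma\big]=\operatorname{tr}\big(\rho_i'\,W^\alpha W^{\dagger\gamma}\big)=\operatorname{tr}\big(\Lambda(\rho_i')\,c^\alpha c^{\dagger\gamma}\big)+o(1).$$
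Along a diagonal subsequence, $\Lambda(\rho_i')$ converges for every $K'$, to an operator $\pi_i'$ with at most $K'$ photons. The heterodyne measure of $\pi_i'$ has Gaussian tails, so it is determined by its moments. By the method of moments, it is the weak limit of the measure of $w$ under $\rho_i'$.

Both $\|\rho_i-\rho_i'\|_1$ and $\|\pi_i-\pi_i'\|_1$ are at most $2\sqrt{H/K'}$. Letting $K'\to\infty$ proves the claim.

The real and imaginary parts of $w$ are $2D$ polynomials of degree at most two. For $Q\ge2D$, their joint distribution functions under $\rho_i$ and $\rho_j$ differ by at most $1/Q$. Thus $\pi_i$ and $\pi_j$ have the same heterodyne law. That law determines the state, so $\pi_i=\pi_j$. The second conclusion also holds for large $Q$, which is a contradiction. ∎

### 6.2 One output for all consistent states

**Lemma 6.3.** *For all $r,H,F$ and $\delta>0$, there is $Q$ such that the following holds for every $n$. If $\psi_i$ and $\rho_i$ are as in Lemma 6.2, and $\langle\psi_i|\rho_i|\psi_i\rangle\ge F>0$ for all $i$, then*
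$$\Big\|\frac1r\sum_i\rho_i\Big\|\ge g(F)-\delta,\qquad \frac1{r^2}\sum_{i,j}\langle\psi_j|\rho_i|\psi_j\rangle\ge F^2-\delta.$$

*Proof.* Apply Lemma 6.2 with a small $\epsilon$. Put $|\varphi_i\rangle=V|\psi_i\rangle$ and $\tilde\rho_i=V\rho_iV^\dagger\preceq\Lambda(\rho_i)$. Since $\|(I-V^\dagger V)|\psi_j\rangle\|\le\sqrt\epsilon$,
$$\big|\langle\varphi_j|\tilde\rho_i|\varphi_j\rangle-\langle\psi_j|\rho_i|\psi_j\rangle\big|\le2\sqrt\epsilon.\tag{8}$$

Put $F'=F-2\sqrt\epsilon$, and define
$$|u_i\rangle=\frac{\tilde\rho_i|\varphi_i\rangle}{\sqrt{\langle\varphi_i|\tilde\rho_i|\varphi_i\rangle}},\qquad U=\frac1r\sum_i|u_i\rangle\langle u_i|.$$
Then $|u_i\rangle\langle u_i|\preceq\tilde\rho_i$ and $\langle\varphi_i|u_i\rangle\ge\sqrt{F'}$. In particular, $\operatorname{tr}U\ge F'$.

Consider the pretty good measurement $M_i=\frac1rU^{-1/2}|u_i\rangle\langle u_i|U^{-1/2}$, with inverses taken on the support of $U$. We have $\sum_iM_i\preceq I$. By Jensen's inequality and Lemma 6.2,
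$$\big(\operatorname{tr}\sqrt U\big)^2\le\frac1r\sum_i\langle u_i|U^{-1/2}|u_i\rangle^2\le\sum_i\operatorname{tr}\big(M_i\Lambda(\rho_i)\big)\le1+r\epsilon.\tag{9}$$

*The first bound.* Let $s_1\ge s_2\ge\cdots$ be the eigenvalues of $\sqrt{U/(1+r\epsilon)}$, and put $F''=F'/(1+r\epsilon)$. Then $\sum_js_j\le1$ and $\sum_js_j^2\ge F''$. These imply
$$s_1\ge F'',\qquad s_1^2+(1-s_1)^2\ge F''.$$
Together they give $s_1^2\ge g(F'')$. Since $V$ is a contraction, $\|\frac1r\sum_i\rho_i\|\ge\|U\|\ge g(F'')$.

*The second bound.* Put $\Phi=\frac1r\sum_i|\varphi_i\rangle\langle\varphi_i|$, so that $\operatorname{tr}\Phi\le1$. Write $\langle\varphi_i|u_i\rangle=\langle U^{1/4}\varphi_i|U^{-1/4}u_i\rangle$. Two applications of Cauchy–Schwarz, followed by (9), give
$$F'\le\operatorname{tr}(\Phi\sqrt U)\operatorname{tr}\sqrt U\le\sqrt{\operatorname{tr}(\Phi U)}\,\sqrt{1+r\epsilon}.$$
By (8), the double average in the statement is at least $F'^2/(1+r\epsilon)-2\sqrt\epsilon$.

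Since $g$ is continuous, both claims follow for small $\epsilon$. ∎

*Proof of Theorem 6.1.* Take $r\ge64/\delta^2$, and let $Q$ be given by Lemma 6.3 with error $\delta/8$. Fix a finite net of the promised class, of trace-norm radius $\min\{\delta/4,1/(4Q)\}$. For each net point, fix a state in $\mathcal G_H$ that has fidelity at least $F$ with it.

The family $\mathcal A_Q$ has VC dimension $O_Q(n^2)$. For a family of VC dimension $v$, the expected uniform error of empirical probabilities from $T$ samples is $O(\sqrt{v/T})$ [DL01]. So $Cn^2$ samples give error at most $1/(4Q)$ on $\mathcal A_Q$, with probability at least $1-\delta/4$.

Let $\mathcal C$ consist of the net points whose heterodyne probabilities are within $1/(2Q)$ of the empirical ones on $\mathcal A_Q$. Any two members of $\mathcal C$ are within $1/Q$ in $d_Q$. On the event above, $\mathcal C$ contains the net point nearest to $\rho$. If $\mathcal C$ is empty, output the vacuum.

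Let $\nu$ be any distribution on $\mathcal C$, with mean $\bar\rho$. Draw $\rho_1,\dots,\rho_r$ independently from $\nu$, and apply Lemma 6.3 to them and their Gaussian states. Since $\mathbb E\,\|\frac1r\sum_i\rho_i-\bar\rho\|_F\le r^{-1/2}$, the first bound gives
$$\|\bar\rho\|\ge g(F)-\delta/4.$$
In the second bound, the terms with $i=j$ contribute at most $1/r$. Hence some $\psi\in\mathcal G_H$ satisfies
$$\langle\psi|\bar\rho|\psi\rangle\ge F^2-\delta/4.$$

The set $\mathcal C$ is finite, so the minimax theorem applies. It gives a distribution on pure states whose expected fidelity with *every* member of $\mathcal C$ is at least $g(F)-\delta/2$. It likewise gives a distribution on $\mathcal G_H$ that achieves $F^2-\delta/2$. Output a sample from the required distribution. The net and the failure event each cost a further $\delta/4$. ∎

## A Deferred proofs

### A.1 Proof of Lemma 3.3

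We keep the notation of Lemmas 3.1 and 3.2, and fix $y$.

*Reduction to a thermal state.* Conjugation by $G$ turns the noise into a random displacement with covariance $\frac\kappa2V$, where $V$ is symplectic and positive definite. A passive rotation diagonalizes $V$ into reciprocal pairs. Each mode therefore receives noise of variance at least $\kappa/2$ on one quadrature. Keep exactly this much, and absorb the rest into the final POVM.

After squeezing each mode by a factor $(1+2\kappa)^{1/4}$, the state becomes $\gamma(L'\xi)$, with $\|L'\|\le2$. Here $\gamma(x)$ is the displacement by $x$ of the thermal state $\gamma$ whose occupation per mode is
$$\bar n=\tfrac12\big(\sqrt{1+2\kappa}-1\big)\ge\kappa/3.$$
Thus (1) holds with
$$\Omega_y(s)=\mathbb E\,\gamma(\mu+Tz),\qquad \mu=L'\Sigma h,\qquad T=L'\Sigma^{1/2}.$$
We have $|\mu|\le4|s||h|$ and $\|T\|^2\le8|s|$.

*A Hilbert–Schmidt bound.* Put $q=\bar n/(1+\bar n)$. The entire extension of $\gamma(x)$ is
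$$\gamma(x)=e^{-(1-q)\tilde\alpha\cdot\alpha}\,e^{(1-q)\alpha\cdot a^\dagger}\,\gamma\,e^{(1-q)\tilde\alpha\cdot a}=\gamma^{1/4}\,\Gamma(x)\,\gamma^{1/4},$$
where, with $t=(1-q)q^{-1/4}$,
$$\Gamma(x)=e^{-(1-q)\tilde\alpha\cdot\alpha}\,e^{t\alpha\cdot a^\dagger}\,\gamma^{1/2}\,e^{t\tilde\alpha\cdot a}.$$
A Gaussian integral over coherent states gives
$$\operatorname{tr}\big(\Gamma(x)^\dagger\Gamma(x')\big)=e^{b\,\bar x\cdot x'},\qquad b=\frac{2(1-q)}{\sqrt q}=\frac2{\sqrt{\bar n(1+\bar n)}}\in\Big[1,\frac4{\sqrt\kappa}\Big].$$

By Hölder's inequality, $\|\gamma^{1/4}X\gamma^{1/4}\|_1\le\|X\|_F$. So for independent standard Gaussians $z,z'\in\mathbb R^{2n}$,
$$\|\Omega_y(s)\|_1^2\le\mathbb E\exp\Big(b\big(|\mu|^2+v\cdot(z+z')+z^\top Rz'\big)\Big),$$
where $v=\operatorname{Re}(T^\dagger\mu)$ and $R=\operatorname{Re}(T^\dagger T)$. When $16b|s|\le1$, the right side equals
$$\det(I-b^2R^2)^{-1/2}\exp\big(b|\mu|^2+b^2v^\top(I-bR)^{-1}v\big)\le\exp\big(Cnb^2|s|^2+2b|\mu|^2\big).$$

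This is (4) with $A=e^{Cnb^2|s|^2}$ and $D=16b$. The last step in the proof of Lemma 3.2 now gives $|P|\le e^{Cn|s|^2/\kappa}$ for $|s|\le c\sqrt\kappa$. Substituting $s=u/(2n)$ completes the proof. ∎
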